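# Approximate message passing at and below the threshold of $\mathbb Z_2$ synchronization: spurious convergence and Tracy–Widom laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Fan and Wei studied a randomly initialized approximate message passing (AMP) algorithm for $\mathbb Z_2$ synchronization that estimates the signal strength from its own iterates. They showed that it succeeds when the signal-to-noise ratio satisfies $\lambda-1\gtrsim n^{-1/9}\log n$. We determine what the same algorithm does when $\lambda\le 1+O(n^{-1/3})$, a range that includes pure noise and the critical window. It converges to a fixed point, or converges to an orbit of period two, or produces nearly orthogonal iterates for at least $n^{1/2-o(1)}$ steps. The two extreme eigenvalues of the data decide which. The three probabilities, and the time of order $n^{1/3}\log n$ at which the iterates lock, have explicit Tracy–Widom limits. On pure noise, the algorithm converges with probability at least $0.15$ to a nonzero solution of the TAP equations that imitates a weak signal. The proof converts estimates on finitely many trees into norms in which the nonlinear dynamics can be followed for all time.

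## 1 Introduction

In $\mathbb Z_2$ synchronization one seeks to recover $v\in\{\pm n^{-1/2}\}^n$ from
$$M=\lambda vv^\top+W,\qquad \lambda\ge0. \tag{1}$$
Here $W$ is symmetric, with independent entries $W_{ij}\sim\mathcal N(0,1/n)$ for $i<j$ and $W_{ii}\sim\mathcal N(0,2/n)$. For fixed $\lambda$, nontrivial estimation is possible exactly when $\lambda>1$. In that case AMP attains the Bayes risk from an informative start (Deshpande et al., 2017; Montanari and Venkataramanan, 2021).

The classical theory of AMP is state evolution, which describes a bounded number of iterations (Bayati and Montanari, 2011; Bolthausen, 2014). Li and Wei (2022) extended it to a nearly linear number of iterations. Li, Fan and Wei (2023) then removed the need for an informative start when $n^{-1/9}\log n\lesssim\lambda-1\le0.2$. Chen, Shen and Xu (2026) obtained an analogue for phase retrieval above its recovery threshold, with a horizon of $n^{1/3}/\mathrm{polylog}\,n$ steps. Celentano, Fan and Mei (2023) proved that spectrally initialized AMP converges at fixed $n$ when $\lambda$ is a large constant.

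All of these long-time results rely on a signal that steers the iteration. Without one, polynomially long runs have been analyzed for *linear* iterations. Jones and Pesenti (2024) treat debiased power iteration. Zhang (2026) studies Chebyshev iterations and shows that polynomials of degree $n^{1/3+o(1)}$ are necessary and sufficient to find the top eigenvector of $W$. We know of no description of the limit of a nonlinear, randomly initialized AMP in the critical window.

### 1.1 This paper: self-tuned AMP with little or no signal

**The AMP algorithm.** We study the algorithm of Li, Fan and Wei without modification. It starts from $u_0=0$ and $x_1\sim\mathcal N(0,I_n/n)$, independent of $M$, and iterates
$$u_t=\eta_t(x_t),\qquad b_t=\langle\eta_t'(x_t)\rangle,\qquad x_{t+1}=Mu_t-b_tu_{t-1}. \tag{2}$$
Here $\langle\cdot\rangle$ is the average of the entries of a vector, and
$$\eta_t(x)=\gamma_t\tanh(\pi_tx),\qquad \pi_t^2=\max\{n(\|x_t\|_2^2-1),1\},\qquad \gamma_t=\|\tanh(\pi_tx_t)\|_2^{-1}. \tag{3}$$

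**The question.** The rule (3) never uses $\lambda$. It takes $\|x_t\|_2^2-1$ as its estimate of the squared signal strength and feeds this estimate back into the denoiser. It also forces $\|u_t\|_2=1$, so the iteration cannot report the absence of a signal by decaying to zero. This suggests the following question.

> *Where does this algorithm go when there is almost nothing to find? Can it convince itself of a signal that is not there?*

Accordingly, we fix $v$ and assume throughout that
$$n^{1/3}(1-\lambda)\to w\in(-\infty,+\infty]. \tag{4}$$
The case $w=+\infty$ includes every fixed $\lambda\in[0,1)$. Finite $w$ is the critical window.

### 1.2 Main contributions and technical challenges

Under (4), state evolution predicts that distinct iterates are asymptotically orthogonal. Theorem 1 shows that when $\|M\|>2$ this prediction fails after order $n^{1/3}\log n$ steps. In that case the theorem describes the trajectory for all time and proves convergence at fixed $n$. Corollary 1 gives the probability of each outcome and the law of the locking time. Three obstacles arise.

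- The residual bound $\sqrt{t^3\log n/n}$ that Li, Fan and Wei obtain for the initial stage becomes vacuous before locking occurs.
- After locking, the nonlinearity has size $n^{-1/3}$ per step. It accumulates over $n^{1/3}$ steps, and the linear dynamics can amplify it by a further factor $n^{1/3}$. We therefore need cancellation in both space and time.
- The parameters $\pi_t,\gamma_t,b_t$ depend on the whole past, and no union bound over time can prove convergence as $t\to\infty$.

Several ingredients are borrowed. Pairing divergence-free nonlinearities with trace-free matrices is the principle of orthogonal AMP (Ma and Ping, 2017). Chebyshev polynomials of degree $n^{1/3}$ are a standard probe of the spectral edge (Feldheim and Sodin, 2010). Combining a finite tree expansion with a stability argument comes from wave turbulence (Collot and Germain, 2019; Deng and Hani, 2023), where Dubach et al. (2022) treat a random matrix model. Our norms are a multilinear version of a construction of Rota and Strang (1960). Deift and Trogdon (2017) obtained edge-driven limit laws for the running times of eigenvalue algorithms.

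### 1.3 Notation

We write $X\prec Y$ if, for all $\epsilon,C>0$ and large $n$, we have $\mathbb P(|X|>n^\epsilon Y)\le n^{-C}$, uniformly in any parameters. For deterministic quantities this means $|X|\le n^{o(1)}Y$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$. The entrywise product is denoted by $\circ$. The pairing $x^\top y$ is bilinear, also for complex vectors.

The monic Chebyshev polynomials are defined by $U_{-1}=0$, $U_0=1$ and $U_{j+1}(\mu)=\mu U_j(\mu)-U_{j-1}(\mu)$. They satisfy
$$U_j(2\cos\vartheta)=\frac{\sin((j+1)\vartheta)}{\sin\vartheta},\qquad U_jU_k=\sum_{i=0}^{j\wedge k}U_{|j-k|+2i},\qquad U_{j+1}U_{k+1}-U_jU_k=U_{j+k+2}. \tag{5}$$

## 2 Main results

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $M$. Almost surely exactly one of the following events occurs:
$$\mathcal E_{\rm fix}=\{\mu_1>\max(2,-\mu_n)\},\qquad \mathcal E_{\rm cyc}=\{-\mu_n>\max(2,\mu_1)\},\qquad \mathcal E_0=\{\|M\|\le2\}.$$
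Set $\chi=-1$ on $\mathcal E_{\rm cyc}$ and $\chi=1$ otherwise. Define $\theta\ge0$ by $2\cosh\theta=\max(\|M\|,2)$. When $\theta>0$, let $\psi$ be the unit top eigenvector of $\chi M$ with $\psi^\top x_1>0$, and put
$$t_\star=\frac1\theta\log\frac{2\theta}{\psi^\top x_1},\qquad \rho_t=\big(1+e^{-2\theta(t-t_\star)}\big)^{-1/2}.$$

**Theorem 1.** *Assume (4), fix $\delta\in(0,1/6)$, and run (2)–(3). With probability $1-o(1)$, the following statements hold.*

- ***(Linearization at all times)*** *On $\mathcal E_{\rm fix}\cup\mathcal E_{\rm cyc}$,*
$$\sup_{t\ge1}\left\|u_t-\frac{U_{t-1}(M)x_1}{\|U_{t-1}(M)x_1\|_2}\right\|_2\le n^{-1/40}. \tag{6}$$

- ***(Locking profile)*** *On the same event, uniformly over $t\ge1$,*
$$\chi^{t-1}\psi^\top u_t=\rho_t+o(1),\qquad u_t^\top u_{t+1}=\chi\rho_t^2+o(1),\qquad \chi^{t-1}v^\top u_t=\rho_t\,v^\top\psi+o(n^{-1/6}). \tag{7}$$

- ***(Convergence)*** *On the same event, $\chi^{t-1}x_t$ converges to some $x_\infty\neq0$ as $t\to\infty$ with $n$ fixed. Let $\pi,\gamma$ be the limits of $\pi_t,\gamma_t$, and put $m=\tanh(\pi x_\infty)$, $q=\|m\|_2^2/n$ and $\beta=\gamma\pi$. Then*
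$$m=\tanh\big(\beta\chi Mm-\beta^2(1-q)m\big), \tag{8}$$
$$\beta-1=(1+o(1))\theta,\qquad q=(2+o(1))\theta,\qquad \pi^2/n=(2+o(1))\theta. \tag{9}$$

- ***(No locking)*** *On $\mathcal E_0$, we have $u_s^\top u_t=o(1)$ and $v^\top u_t=o(n^{-1/6})$, uniformly over $1\le s<t\le n^{1/2-\delta}$.*

**Remark (Scope).** On $\mathcal E_0$ we make no claim after time $n^{1/2-\delta}$. The exponent $1/40$ has not been optimized.

**A spurious signal.** Equation (8) is the Thouless–Anderson–Palmer (TAP) equation at inverse temperature $\beta$. For a true signal of strength $\lambda=1+\theta$ with $\theta$ small, the fixed point of state evolution has $\gamma\pi=\lambda$ and $\pi^2/n\approx q\approx2\theta$. These are the values in (9). Thus on $\mathcal E_{\rm fix}$ the algorithm's parameters are, to leading order, those of a successful run, even when $\lambda=0$. On $\mathcal E_{\rm cyc}$ it follows the bottom eigenvector and changes sign at every step.

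**Limit laws.** Let $F_w$ be the limiting distribution function of $n^{2/3}(\mu_1-2)$, identified by Bloemendal and Virág (2013). In particular $F_\infty$ is the GOE law of Tracy and Widom (1996). Define the locking time
$$\tau=\min\{t:|u_t^\top u_{t+1}|\ge1/2\}.$$

**Corollary 1.** *Under (4),*
$$\mathbb P(\mathcal E_{\rm fix})\to\int_0^\infty F_\infty\,dF_w,\qquad \mathbb P(\mathcal E_{\rm cyc})\to\int_0^\infty F_w\,dF_\infty>0,\qquad \mathbb P(\mathcal E_0)\to F_w(0)F_\infty(0).$$
*For every $x>0$,*
$$\mathbb P\big(\tau>x\,n^{1/3}\log n\big)\to F_w\Big(\frac1{36x^2}\Big)\,F_\infty\Big(\frac1{36x^2}\Big). \tag{10}$$
*Moreover, outside an event of probability $o(1)$, we have $\sup_{t\ge1}|v^\top u_t|=o(n^{-1/6})$ on $\mathcal E_{\rm cyc}$.*

Since $F_\infty(0)\approx0.832$, the three probabilities are about $0.154$, $0.154$ and $0.692$ for every fixed $\lambda<1$.

The last statement matters above the threshold as well. Li, Fan and Wei measure progress by the first time that $\lambda v^\top u_t$ reaches $\frac12\sqrt{\lambda^2-1}$. If $\lambda=1+Cn^{-1/3}$, this level is of order $n^{-1/6}$. Their crossing time is therefore *infinite* with probability bounded away from zero, for every constant $C>0$. A bounded number of restarts does not help, because $\mathcal E_{\rm cyc}$ depends only on $M$.

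## 3 Proof of Theorem 1

### 3.1 Preliminaries

Since $\tanh$ is odd, we may assume that $v=\mathbf 1/\sqrt n$. For the same reason, $\chi^{t-1}x_t$ is the AMP sequence for $H=\chi M$. We work with this sequence and rename it $x_t$. We abbreviate $U_j=U_j(H)$ and set $K_j=e^{-\theta j}U_j$.

**Spectral estimates.** For $D\ge2$, call $(M,x_1)$ *$D$-regular* if either $\theta=0$, or both of the following hold:

- $n^{1/3}\theta$ and $\sqrt n\,\psi^\top x_1$ lie in $[1/D,D]$;
- every eigenvalue of $H$ other than the top one has modulus at most $2\cosh((1-1/D)\theta)$.

**Lemma 1.** *The pair $n^{2/3}(\mu_1-2,-\mu_n-2)$ converges in law to independent variables $(\Theta_+,\Theta_-)$ with the continuous distribution functions $F_w$ and $F_\infty$. Moreover, $\lim_{D\to\infty}\liminf_n\mathbb P(D\text{-regular})=1$.*

The proof is in Appendix A.1. It therefore suffices to treat $D$-regular pairs for fixed $D$, and constants may depend on $D$ and $\delta$. Define
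$$T=\begin{cases}\lceil n^{7/20}\rceil,&\theta>0,\\ \lceil n^{1/2-\delta}\rceil,&\theta=0,\end{cases}\qquad B=\lceil n^{1/5}\rceil,\qquad R_j=\max(1,n^{-1/6}e^{\theta j}),\qquad g_j=\min(1,n^{-1/6}e^{\theta j}).$$
Let $\Omega$ be the matrix obtained by applying $\mu\mapsto\min\{T,(1-\mu^2/4)_+^{-1/2}\}$ to $H$. Call a vector $a$ *tame* if $\|a\|_2\prec1$ and $v^\top a\prec n^{-1/6}$.

**Lemma 2.** *Outside an event of probability $o(1)$, every $D$-regular pair satisfies the following estimates. They hold uniformly over $0\le j,k\le CT$ for each fixed $C$, with deterministic factors $n^{o(1)}$.*

1. *The matrix $|K_j|$ is at most a constant multiple of $\Omega$. Also $\|\Omega\|\le T$, $\operatorname{tr}\Omega^2\prec n$ and $v^\top\Omega v\prec Tn^{-1/3}$.*
2. *$\operatorname{tr}K_j\prec T$ for $j\ge1$, and $\operatorname{tr}K_jK_k\prec n\mathbf 1\{j=k\}+T^2$.*
3. *The vectors $U_jx_1/R_j$ and (if $\theta>0$) $\psi$ are tame. Moreover,*
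$$\|U_jx_1\|_2\asymp R_j,\qquad \|x_1\|_2^2-1\prec n^{-1/2},\qquad x_1^\top U_{2j+2}x_1\prec n^{-1/3}g_jR_j^2.$$
4. *For some constant $c>0$,*
$$U_jx_1=\xi_j+e^{\theta(j+1-t_\star)}\psi+r_j,$$
*where $\xi_j\perp\psi$, $\xi_j^\top\xi_k=\mathbf 1\{j=k\}+O(n^{-c})$, $v^\top\xi_j=O(n^{-1/6-c})$, and $n^cr_j/R_j$ is tame. If $\theta=0$, the last two summands are absent.*

The proof is in Appendix A.2.

**Moving the randomness into the basis.** Let $O$ be an independent Haar element of the group of orthogonal matrices fixing $v$. The pair $(OMO^\top,Ox_1)$ has the same law as $(M,x_1)$. We may therefore run AMP on the former pair and multiply the iterates by $O^\top$. The result is AMP for $(M,x_1)$, with entrywise operations performed in the coordinates $z\mapsto Oz$.

From now on, $(H,x_1)$ is an arbitrary *deterministic* sequence of $D$-regular pairs satisfying Lemma 2, and only $O$ is random. Entrywise operations, averages and $\|\cdot\|_\infty$ refer to the random coordinates. Since the sequence is arbitrary, our conclusions hold uniformly over such pairs.

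**An exact forced Chebyshev recursion.** Put $c_t=b_1\cdots b_t>0$, $c_0=1$, $y_t=u_t/c_t$ and $z_t=x_t/c_{t-1}$. Then (2)–(3) become
$$z_{t+1}=Hy_t-y_{t-1},\qquad y_t=z_t+f(\pi_t^2c_{t-1}^2/n,\,z_t),$$
where, with $h=\sqrt{n\sigma}$,
$$f(\sigma,z)=\frac{\tanh(hz)}{h\langle\tanh'(hz)\rangle}-z=\frac{\sum_{k\ge1}\kappa_k\sigma^kS_{2k+1}(z,\dots,z)}{\langle\tanh'(hz)\rangle}. \tag{11}$$
The series is valid when $\|hz\|_\infty<1$. Its coefficients come from $\tanh x=\sum_k\kappa_kx^{2k+1}$, so $\kappa_1=-1/3$. For odd $p$,
$$S_p(a_1,\dots,a_p)=n^{(p-1)/2}\Big[a_1\circ\dots\circ a_p-\sum_{k=1}^p\Big\langle\prod_{l\ne k}a_l\Big\rangle a_k\Big].$$

For a state $Y=(y,y')\in\mathbb C^{2n}$, define
$$PY=Hy-y',\qquad \mathcal LY=(PY,y),\qquad \widehat{\mathcal L}=e^{-\theta}\mathcal L,\qquad Ea=(a,0).$$
Also define the quadratic forms $N(Y)=y^\top y$ and $Q(Y)=(PY)^\top PY-y^\top y$. We write $Q(\cdot,\cdot)$ for the symmetric bilinear form associated with $Q$. Since $c_t^{-2}=\|y_t\|_2^2$, the states $Y_t=(y_t,y_{t-1})$ obey $Y_{t+1}=\Phi(Y_t)$, where
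$$\Phi(Y)=\mathcal LY+Ef(\sigma(Y),PY),\qquad \sigma(Y)=\frac{\max\{Q(Y),N(Y)/n\}}{N(Y)^2}. \tag{12}$$
The map $\Phi$ is homogeneous of degree one, and
$$Y_1=Ex_1+Ef(\pi_1^2/n,x_1),\qquad u_t=\frac{y_t}{\|y_t\|_2},\qquad x_{t+1}=\frac{PY_t}{\|y_t\|_2}. \tag{13}$$
The Chebyshev recursion and (5) give
$$\mathcal L^jEa=(U_ja,U_{j-1}a),\qquad P\mathcal L^jE=U_{j+1},\qquad Q(\mathcal L^jEa,\mathcal L^kEa')=a^\top U_{j+k+2}a'. \tag{14}$$

**The growing mode.** If $\theta>0$, set
$$\Psi=(\psi,e^{-\theta}\psi),\qquad A(Y)=\frac{\psi^\top(y-e^{-\theta}y')}{1-e^{-2\theta}},\qquad \Pi Y=Y-A(Y)\Psi.$$
Direct computation shows that
$$\widehat{\mathcal L}\Psi=\Psi,\qquad A(\widehat{\mathcal L}Y)=A(Y),\qquad A(\Psi)=1,\qquad Q(\Psi,Y)=(e^{2\theta}-1)A(Y). \tag{15}$$
On states whose components are multiples of $\psi$, we have $\widehat{\mathcal L}^j\Pi=e^{-2\theta j}\Pi$. On states whose components are orthogonal to $\psi$, regularity bounds the norm of $\widehat{\mathcal L}^j$ by $O(je^{-\theta j/D})$. Since $\theta T\asymp n^{1/60}$,
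$$\|\widehat{\mathcal L}^j\Pi\|\le\exp(-n^{1/100})\qquad\text{for all }j\ge T. \tag{16}$$

**Reference orbits.** We compare orbits of $\Phi$ with two orbits of $\mathcal L$.

- Orbit I is $\Lambda_k=\mathcal L^kEx_1/R_k$, with $R_k$ and $g_k$ as above.
- Orbit II, defined when $\theta>0$, is $\Lambda_k=\Psi$. For this orbit we set $R_k=e^{\theta k}$ and $g_k=1$.

By Lemma 2, (14) and (15), both orbits satisfy, for $0\le k\le2T$,
$$\mathcal L^i\Lambda_k=\frac{R_{k+i}}{R_k}\Lambda_{k+i},\qquad g_kR_k=g_0e^{\theta k},\qquad N(\Lambda_k)\asymp1,\qquad Q(\Lambda_k)\prec n^{-1/3}g_k. \tag{17}$$
For either orbit and $0\le k\le T$, define the deterministic weights
$$a_i^{(k)}=n^{1/3}g_k^{-1}\max\{Q(\mathcal L^i\Lambda_k),0\},\qquad 0\le i<B.$$
They satisfy $a^{(k)}_i\prec1$, because $\theta B=o(1)$.

### 3.2 Analysis of the AMP dynamics

The argument has four steps.

- We bound the tensor networks that arise when the recursion is expanded a bounded number of times.
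- We use these bounds to construct two norms on the state space. The rest of the proof is deterministic.
- We follow the orbit for $T$ steps, using cancellation within blocks of $B$ steps.
- We show that the normalized $T$-step map is a contraction near $\Psi$.

#### 3.2.1 A bound for tensor networks

Regard $S_p$ as a tensor with $p+1$ slots, through the form $a_0^\top S_p(a_1,\dots,a_p)$. A *network* consists of a bounded number $d$ of such tensors, each of bounded order. Every slot is either filled by a deterministic tame vector or linked to another slot. A link is either one *edge*, carrying a matrix $K_j$ with $j\ge1$, or two consecutive edges, carrying $K_jK_{j'}$ with $j,j'\ge-1$. All labels $j$ are $O(T)$. The value of the network is its full contraction.

The tame vectors and the labels may depend on a parameter $\mathbf i\in\{0,\dots,B-1\}^r$, with $r$ bounded. Each label must be an affine function of at most two coordinates of $\mathbf i$. When $\theta>0$, an edge may be *marked* if it has its own coordinate. This means a coordinate with coefficient $-1$ in the label of that edge and a nonnegative coefficient in every other label.

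**Lemma 3.** *For a network with $d$ tensors and $\ell$ edges, of which $\ell'$ are marked, and for deterministic real weights $c(\mathbf i)\prec1$,*
$$B^{-r}\sum_{\mathbf i}c(\mathbf i)\operatorname{val}(\mathbf i)\prec n^{(\ell-d)/2-\ell'/20}.$$

*Proof.* An even power of the left side is an expression of the same kind, built from disjoint copies of the network. By Markov's inequality, it suffices to bound the expectation.

*Entries of one tensor.* Let each of $a_0,\dots,a_p$ be either $v$ or a member of a fixed orthonormal family in $v^\perp$. Suppose $u$ of them equal $v$. We claim that
$$a_0^\top S_p(a_1,\dots,a_p)\prec n^{-1/2+u/6}. \tag{18}$$
Put $X_k=\sqrt nOa_k$. The left side equals
$$\langle X_0\cdots X_p\rangle-\sum_{k=1}^p\langle X_0X_k\rangle\Big\langle\prod_{l\ne0,k}X_l\Big\rangle.$$
The $X_k$ can be generated by applying Gram–Schmidt to $\mathbf 1$ and independent standard Gaussian vectors, and the coefficients differ from those of the identity by $\prec n^{-1/2}$. Up to an error $\prec n^{-1/2}$, the display therefore equals
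$$\mathbb E[G_0\cdots G_p]-\sum_{k=1}^p\mathbb E[G_0G_k]\,\mathbb E\prod_{l\ne0,k}G_l. \tag{19}$$
Here $G_k=1$ if $a_k=v$, and distinct members of the orthonormal family correspond to independent standard Gaussians.

Expression (19) is bounded, which proves (18) for $u\ge3$. For $u=0$ it vanishes by Gaussian integration by parts. For $u=1$ it vanishes by parity. For $u=2$ it is unchanged when both constants are replaced by one new independent standard Gaussian, so it vanishes again. This proves (18). The entries are deterministically bounded by a power of $n$, so (18) also holds in every fixed moment.

*Invariance.* The expected tensor product of the $d$ tensors is invariant under the orthogonal group of $v^\perp$. By the first fundamental theorem of invariant theory, it is a linear combination indexed by partial pairings of the slots. Each pair carries $I-vv^\top$ and each unpaired slot carries $v$.

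To extract one coefficient, evaluate at $v$ in the unpaired slots and at a different orthonormal vector of $v^\perp$ for each pair. By (18) and Hölder's inequality, a pairing with $u$ unpaired slots has coefficient $\prec n^{-d/2+u/6}$. Expanding the factors $I-vv^\top$ only increases $u$. The expected tensor is thus a sum of boundedly many terms with coefficients $\prec n^{-d/2}$, in which pairs carry $I$ and unpaired slots carry $\tilde v=n^{1/6}v$.

*Paths and loops.* In each term, the contraction factors into paths and loops.

A path with $k$ edges equals $a^\top K_{j_1}\cdots K_{j_k}a'$, where each endpoint is tame or equals $\tilde v$. In both cases $a^\top\Omega a\prec T$. For $k\ge1$ the path is therefore $\prec T^k$. For $k=0$ at least one endpoint is tame, so the path is $\prec1$.

By Lemma 2, a loop with one edge is $\prec T$. A loop with two edges is $\prec n\mathbf 1\{j_1=j_2\}+T^2$. A loop with $k\ge3$ edges is $\prec nT^{k-2}$.

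Select the two-edge loops that contribute their indicator term, and sum over the boundedly many selections. The edges in selected loops cost $n^{1/2}$ each. Since $T\le\sqrt n$, every other edge costs at most $(nT)^{1/3}\le n^{1/2}$. When $\theta>0$, this cost is $O(n^{1/2-1/20})$.

*Averaging.* Suppose the selected loops contain $\ell''$ marked edges. Their indicators impose linear equations on $\mathbf i$, each involving at most four coordinates. If this system has rank $s$, then at most $4s$ coordinates occur in it. The own coordinate of each of the $\ell''$ marked edges occurs with nonzero coefficient, and these coordinates are distinct. Hence $s\ge\ell''/4$.

The fraction of $\mathbf i$ solving the system is at most $B^{-s}\le n^{-\ell''/20}$. Thus every marked edge gains a factor $n^{-1/20}$, whether or not it lies in a selected loop. $\square$

#### 3.2.2 Two adapted norms

The *main leaves* are the states $\Lambda_k$ of orbit I for $-1\le k\le2T$, together with $\Psi$ if $\theta>0$. The *small leaves* are $n^{-2}$ times the standard basis vectors of $\mathbb R^{2n}$. We use three kinds of operations:

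- the linear maps $\widehat{\mathcal L}^j$, for $0\le j\le T$;
- the maps $\mathcal S_p(Z_1,\dots,Z_p)=ES_p(PZ_1,\dots,PZ_p)$, for odd $p$ with $3\le p\le201$;
- if $\theta>0$, the block averages for either reference orbit and $0\le k\le T$,
$$\mathcal G_k(Z_1,Z_2,Z_3)=\frac{n^{1/20}}B\sum_{i=0}^{B-1}a_i^{(k)}\mathcal L^{B-1-i}\mathcal S_3(\mathcal L^iZ_1,\mathcal L^iZ_2,\mathcal L^iZ_3).$$

Put $\zeta=n^{-2/5}$ if $\theta>0$, and $\zeta=n^{-1/2}$ if $\theta=0$.

**Proposition 1.** *Fix $\epsilon\in(0,1)$. With probability $1-o(1)$, there are norms $\|\cdot\|_*$ and $\|\cdot\|_\circ$ on $\mathbb C^{2n}$ with the following properties.*

1. *$n^{-\epsilon}\|Y\|_2\le\|Y\|_*\le\|Y\|_\circ\le n^3\|Y\|_2$, and every main leaf has $\|\cdot\|_*\le1$.*
2. *For $0\le j\le T$, the map $\widehat{\mathcal L}^j$ has operator norm at most $n^\epsilon$ in both norms.*
3. *Each operation $\mathcal F=\mathcal S_p$ or $\mathcal G_k$ satisfies $\|\mathcal F(Z_1,Z_2,\dots)\|_\circ\le n^\epsilon\prod_i\|Z_i\|_*$.*
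4. *$|Q(Y,Z)|\le n^\epsilon\zeta\|Y\|_*\|Z\|_\circ$, and $|v^\top y|\le n^{\epsilon-1/6}\|Y\|_*$ for $Y=(y,y')$.*

*Proof.* A *tree* is an expression formed from leaves by these operations. Its size $|Y|$ is the number of operations used. Call a tree *principal* if it consists of a main leaf and linear operations only, and *residual* otherwise. We first show that trees of bounded size satisfy
$$\|Y\|_2\prec1,\qquad v^\top y\prec n^{-1/6},\qquad Q(Y,Z)\prec\zeta\quad\text{if }Z\text{ is residual}. \tag{20}$$

*Linear trees.* A principal tree has tame components, by Lemma 2 and the inequality $R_{j+k}\le e^{\theta j}R_k$. A tree made from a small leaf by linear operations has norm $O(Tn^{-2})$, so its components are also tame.

*Nonlinear trees.* Suppose $Y$ has a nonlinear operation, and that $r$ of its operations are block averages. Expanding these gives
$$Y=n^{r/20}B^{-r}\sum_{\mathbf i}c(\mathbf i)\,\widehat{\mathcal L}^{j(\mathbf i)}Ef_{\mathbf i},\qquad c(\mathbf i)\prec1.$$
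Here $f_{\mathbf i}$ is the output of a rooted tree of tensors $S_p$ with tame inputs. By (14), adjacent tensors are linked by $P\widehat{\mathcal L}^jE=e^\theta K_{j+1}$ with $j\ge0$. The index of a block average has coefficient $-1$ on its output edge and $+1$ on its input edges. Its output edge can therefore be marked.

We apply Lemma 3 in three ways.

- The squared norm of either component of $Y$ is obtained by joining two copies of the tree by two edges. Then $\ell=d$ and $\ell'=2r$, so $\|Y\|_2\prec1$.
- If the root slot is filled by a tame vector depending on $\mathbf i$, then $\ell=d-1$ and $\ell'\ge r-1$. The resulting scalar is $\prec n^{-1/2+1/20}$.
- If the roots of two trees are joined by one edge, then $\ell=d-1$ and at most two block averages lack a marked edge. The resulting scalar is $\prec n^{-1/2+1/10}$.

When $\theta=0$ there are no block averages, and the last two bounds are $n^{-1/2}$.

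By Lemma 2, the vector $n^{1/6}K_jv/T$ is tame. The second bound thus gives $v^\top y\prec n^{-1/6}$ for either value of $T$.

It remains to bound $Q(Y,Z)$. If one of the trees is linear with a small leaf, use $|Q(Y,Z)|\lesssim\|Y\|_2\|Z\|_2$. If $Y$ is principal and $Z$ is nonlinear, then (14) and (15) show that $Q$ fills the root slot of $Z$ with a tame vector. If both are nonlinear, then $Q$ joins their roots by $e^{2\theta}K_{j+j'+2}$. This proves (20).

*The norms.* Let $d_0=\lceil5/\epsilon\rceil$. There are polynomially many trees of size at most $201d_0+1$. With probability $1-o(1)$, they all satisfy (20) with the factor $n^\epsilon$.

Define the unit ball of $\|\cdot\|_*$ as the complex absolutely convex hull of
$$\{n^{-\epsilon|Y|}Y:\ |Y|\le d_0\}.$$
Define $\|\cdot\|_\circ$ in the same way, using only residual trees. The small leaves give $\|Y\|_\circ\le n^3\|Y\|_2$. The rest of properties 1 and 4 follows from (20).

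An operation applied to generators gives $n^\epsilon\cdot n^{-\epsilon|Y|}Y$ for a tree $Y$ of size at most $201d_0+1$. If $|Y|\le d_0$, then $n^{-\epsilon|Y|}Y$ is a generator of the required ball. If $|Y|>d_0$, then
$$\|n^{-\epsilon|Y|}Y\|_\circ\le n^{3-5+\epsilon}\le1.$$
Multilinearity now gives properties 2 and 3. $\square$

We work on this event, with $\epsilon$ sufficiently small in terms of $\delta$. We write $X\lessapprox X'$ if $|X|\le n^{C\epsilon}X'$ for large $n$, where $C$ is an absolute constant. We write $O_\circ(s)$ for a state whose $\circ$-norm is $\lessapprox s$. The next lemma is proved in Appendix A.3.

**Lemma 4.** *If $\|Y\|_*\le3$ and $\sigma\in\mathbb C$ satisfies $|\sigma|\le n^{-3/10}$, then $n|\sigma|\|PY\|_\infty^2\le n^{-1/20}$ and*
$$Ef(\sigma,PY)=-\frac\sigma3\mathcal S_3(Y,Y,Y)+O_\circ(|\sigma|^2)=O_\circ(|\sigma|).$$

For orbit I we have $x_1=P\Lambda_{-1}$ and $\pi_1^2/n\prec n^{-1/2}$. Hence
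$$Y_1=\Lambda_0+O_\circ(n^{-1/2}). \tag{21}$$

#### 3.2.3 The first $T$ iterations

**The case $\theta=0$.** Write $Y_{k+1}=\Lambda_k+\Delta_k$, and suppose that $\|\Delta_l\|_\circ\le n^{-\delta/2}$ for all $l\le k<T$. By Lemma 2, (17) and Proposition 1, we have $N(Y_{l+1})=1+o(1)$ and $Q(Y_{l+1})\lessapprox n^{-1/2}$. Each forcing term in (12) is therefore $O_\circ(n^{-1/2})$, by Lemma 4.

Propagating these terms and (21) by powers of $\mathcal L$ gives $\Delta_{k+1}=O_\circ(Tn^{-1/2})=O_\circ(n^{-\delta})$. This closes the induction. Lemma 2(4) and Proposition 1 now give the no-locking statement.

**The case $\theta>0$.** We assume $\theta>0$ from now on. Near orbit II we allow complex states and use the definition $\sigma=Q/N^2$. The proof below shows that $Q\gg N/n$ along the real orbits concerned, so this agrees with (12) on them.

**Proposition 2.** *Take either reference orbit. Let $\|\Delta\|_\circ\le n^{-1/50}g_0$, with $\Delta$ real in the case of orbit I. Then, for $0\le k\le T$,*
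$$\Phi^k(\Lambda_0+\Delta)=\mathcal L^k(\Lambda_0+\Delta)+O_\circ(n^{-1/30}g_kR_k). \tag{22}$$
*For orbit II, the left side is holomorphic in $\Delta$ in the interior of this ball.*

*Proof.* *One block.* Suppose $\|V_0-\Lambda_k\|_\circ\le n^{-1/100}g_k$, and put $V_i=\Phi^i(V_0)$. We claim that
$$V_i=\mathcal L^iV_0+O_\circ(n^{-2/15}g_k)\qquad(0\le i\le B), \tag{23}$$
$$V_B=\mathcal L^BV_0+O_\circ(Bn^{-1/3-1/20}g_k). \tag{24}$$

Assume inductively that $\|V_l-\mathcal L^lV_0\|_\circ\le n^{-1/10}g_k$ for $l\le i<B$. Then $V_l=\mathcal L^l\Lambda_k+O_\circ(n^{-1/100}g_k)$. By (17) and Proposition 1,
$$\|V_l\|_*\le3,\qquad |N(V_l)|\asymp1,\qquad |Q(V_l)-Q(\mathcal L^l\Lambda_k)|\le n^{-2/5}g_k.$$
Since $1/n\le n^{-2/5}g_k$, either definition of $\sigma$ gives
$$\sigma(V_l)=n^{-1/3}g_k\,\frac{a_l^{(k)}+O(n^{-1/15})}{N(V_l)^2}. \tag{25}$$
Put $f_l=f(\sigma(V_l),PV_l)$. Lemma 4 gives $Ef_l=O_\circ(n^{-1/3}g_k)$. Now
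$$V_{i+1}-\mathcal L^{i+1}V_0=\sum_{l=0}^i\mathcal L^{i-l}Ef_l, \tag{26}$$
and $Bn^{-1/3}\asymp n^{-2/15}$. This closes the induction and proves (23).

To prove (24), observe that
$$N(V_{l+1})-N(V_l)=Q(V_l)+2f_l^\top PV_l+f_l^\top f_l\lessapprox n^{-1/3}.$$
So $N(V_l)-N(V_0)\lessapprox n^{-2/15}$, and we may replace $N(V_l)$ by $N(V_0)$ in (25). Lemma 4 and (23) then yield
$$Ef_l=-\frac{n^{-1/3}g_k}{3N(V_0)^2}\,a_l^{(k)}\,\mathcal S_3(\mathcal L^lV_0,\mathcal L^lV_0,\mathcal L^lV_0)+O_\circ(n^{-1/3-1/15}g_k).$$
Substitute this into (26) with $i=B-1$. The main terms sum to
$$-\frac{Bn^{-1/3-1/20}g_k}{3N(V_0)^2}\,\mathcal G_k(V_0,V_0,V_0).$$
Property 3 of Proposition 1 now gives (24).

*Summing the blocks.* At times $k'=0,B,2B,\dots$, apply the claim to $V_0=R_{k'}^{-1}\Phi^{k'}(\Lambda_0+\Delta)$. Recall that $g_{k'}R_{k'}e^{\theta(k-k')}=g_kR_k$. By homogeneity and property 2, each completed block contributes $O_\circ(Bn^{-1/3-1/20}g_kR_k)$ to the error at time $k$. The final incomplete block is covered by (23).

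There are at most $T/B$ completed blocks, and $Tn^{-1/3-1/20}\asymp n^{-1/30}$. This gives (22), with an implicit constant that does not grow from block to block. In turn, (22) gives
$$R_k^{-1}\Phi^k(\Lambda_0+\Delta)=\Lambda_k+O_\circ(n^{-1/50}g_k),$$
which implies the hypothesis for the next block.

Along these orbits, $N\neq0$ and the arguments of $\tanh$ are $o(1)$. Formula (11) therefore gives the holomorphy for orbit II. $\square$

Applying Proposition 2 to (21), with orbit I, we obtain
$$Y_{k+1}/R_k=\Lambda_k+O_\circ(n^{-1/30}),\qquad 0\le k\le T. \tag{27}$$
Normalizing the first component proves (6) for $t\le T+1$. Lemma 2(4) gives the first two formulas of (7) for $t\le T$. The third follows in the same way, since the error in (27) has overlap $\lessapprox n^{-1/6-1/30}$ with $v$.

#### 3.2.4 Convergence

**A contraction.** Apply Proposition 2 to orbit II. For $\|\Delta\|_\circ\le n^{-1/50}$, write
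$$e^{-\theta T}\Phi^T(\Psi+\Delta)=(1+A(\Delta))\,(\Psi+\Gamma(\Delta)).$$
By (15) and Proposition 1,
$$A(\Delta)\lessapprox n^{-1/15}\|\Delta\|_\circ. \tag{28}$$
So $\Gamma$ is well defined and holomorphic. By (16) and (22),
$$\Gamma(\Delta)=\frac{\widehat{\mathcal L}^T\Pi\Delta+O_\circ(n^{-1/30})}{1+A(\Delta)}=O_\circ(n^{-1/30}).$$
Cauchy's estimate along complex lines shows that $\Gamma$ has Lipschitz constant $\lessapprox n^{-1/30+1/50}$ on the ball of half the radius. Thus $\Gamma$ is a contraction of that ball, and it preserves real states. Let $\Delta_\infty=O_\circ(n^{-1/30})$ be its fixed point, which is real, and put $Y_\infty=\Psi+\Delta_\infty$.

The positive ray through $Y_\infty$ is invariant under $\Phi^T$. We claim that it is invariant under $\Phi$. By (22),
$$e^{-\theta}\Phi(Y_\infty)=\Psi+\Delta',\qquad \Delta'=O_\circ(n^{-1/30}).$$
The ray through $\Psi+\Delta'$ is also invariant under $\Phi^T$. It therefore contains all the points $\Psi+\Gamma^j(\Delta')$, and these converge to $Y_\infty\ne0$. The two rays coincide, which proves the claim.

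**Entering the ball.** By (16) and (27),
$$n^{1/6}e^{-\theta T}Y_{T+1}=n^{1/6}A(Ex_1)\Psi+O_\circ(n^{-1/30}).$$
By regularity, $n^{1/6}A(Ex_1)$ is positive and of order one. So $Y_{T+1}$ is a positive multiple of $\Psi+O_\circ(n^{-1/30})$.

The rays of $Y_{jT+1}$ therefore converge to the ray of $Y_\infty$ as $j\to\infty$. By continuity of $\Phi$ and invariance of this ray, the rays of $Y_t$ converge to it as well. By (13), $x_t$ converges to $x_\infty=PY_\infty/\sqrt{N(Y_\infty)}$.

Proposition 2 also shows that every $Y_t$ with $t>T$ is a positive multiple of $\Psi+O_\circ(n^{-1/30})$. At these times, $U_{t-1}x_1/\|U_{t-1}x_1\|_2-\psi$ is smaller than any power of $n$, by (16). The same holds for $1-\rho_t$. This extends (6) and (7) to all $t$.

**Identifying the limit.** Let $b$ be the limit of $b_t$. Then $b=\beta(1-q)$ and $x_\infty=\gamma(H-bI)m$, which gives (8). Next,
$$Q(Y_\infty)=e^{2\theta}-1+O(n^{-2/5}),\qquad N(Y_\infty)=1+o(1).$$
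Hence $\pi^2/n=(2+o(1))\theta$. By Lemma 4, the entries of $\pi x_\infty$ are $o(1)$, so
$$q=(1+o(1))\pi^2\|x_\infty\|_2^2/n=(2+o(1))\theta.$$
Finally, $\Phi(Y_\infty)=b^{-1}Y_\infty$, because $\|y_t\|_2/\|y_{t-1}\|_2=1/b_t$. Applying $A$ and using (28) and Lemma 4, we get $b^{-1}-e^\theta\lessapprox n^{-1/3-1/15}$. Therefore
$$\beta=\frac b{1-q}=1+(1+o(1))\theta.$$
This proves (9). Letting $D\to\infty$ and using Lemma 1 completes the proof of Theorem 1. $\square$

## 4 Discussions

At and below the threshold, whether self-tuned AMP locks is decided by eigenvalue fluctuations of size $n^{-2/3}$. Convergence to a nonzero TAP solution is therefore not, by itself, evidence of a signal. Inside the critical window, the bottom of the spectrum can capture the iteration permanently even when $\lambda>1$.

Two questions remain open. The first is what happens on $\mathcal E_0$ after time $n^{1/2-\delta}$. The second is whether the limit laws hold for non-Gaussian Wigner noise, for which Lemma 3 would need a proof that does not use rotational invariance.

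## A Proof of auxiliary lemmas

### A.1 Proof of Lemma 1

We use Theorems 1.5 and 1.7 of Bloemendal and Virág (2013). Under (4), the variables $n^{2/3}(\mu_k-2)$ for any finite set of indices converge jointly in law to almost surely distinct limits. The first limit has a continuous distribution function $F_w$. The same statement applies to $-W$, with $w=\infty$.

Let $\varphi_i$ be the eigenvectors of $W$, in decreasing order of eigenvalue, and let $\psi_i$ be those of $M$. Each $\varphi_i$ is uniform on the sphere, so $v^\top\varphi_i\prec n^{-1/2}$. The variational principle gives
$$\mu_n(W)+\lambda(v^\top\psi_n)^2\le\mu_n(M)\le\mu_n(W)+\lambda(v^\top\varphi_n)^2. \tag{29}$$
It therefore suffices to prove that $\mu_1(M)$ and $\mu_n(W)$ are asymptotically independent. For unspiked Gaussian ensembles this is known (Bornemann, 2010; Bornemann and La Croix, 2015). We give an argument that allows a spike.

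Let $X$ and $X'$ be bounded smooth Lipschitz functions of $n^{2/3}(\mu_1(M)-2)$ and $n^{2/3}(\mu_n(W)+2)$, respectively. Let $W'$ be an independent copy of $W$, and let $\phi_s$ be the bottom eigenvector of $sW+\sqrt{1-s^2}\,W'$. The Gaussian covariance identity gives
$$|\operatorname{Cov}(X,X')|\lesssim n^{1/3}\int_0^1\mathbb E(\psi_1^\top\phi_s)^2\,ds.$$

Condition on $W$. By sign symmetry, $\mathbb E[\phi_s\phi_s^\top\mid W]=\sum_ip_i\varphi_i\varphi_i^\top$, with $\sum_ip_i=1$. The $p_i$ are the partial derivatives of the function
$$a\mapsto\mathbb E\,\mu_n\big(\operatorname{diag}(a)+\sqrt{1-s^2}\,W'\big)$$
at the point $a_i=s\mu_i(W)$. This function is symmetric and concave, so $p_1\le\dots\le p_n$. In particular, $p_i\le2/n$ for $i\le n/2$.

For $i>n/2$, use
$$(\mu_1(M)-\mu_i(W))\,\psi_1^\top\varphi_i=\lambda(v^\top\psi_1)(v^\top\varphi_i).$$
By rigidity (stated in A.2), the eigenvalue difference is at least one with overwhelming probability. So $(\psi_1^\top\varphi_i)^2\prec1/n$. Together these bounds give $\mathbb E(\psi_1^\top\phi_s)^2\prec1/n$, and the covariance tends to zero.

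The limits $\Theta_\pm$ are thus almost surely nonzero and distinct. The rescaled gap at the top edge has an almost surely positive limit. At the bottom edge, (29) and $\mu_{n-1}(M)\ge\mu_{n-1}(W)$ bound the gap from below by that of $W$, up to $O_{\mathbb P}(1/n)$. Finally, $\sqrt n\,\psi^\top x_1$ is conditionally the absolute value of a standard Gaussian. Since $2\cosh\theta=2+\theta^2+O(\theta^4)$, the regularity claim follows. $\square$

### A.2 Proof of Lemma 2

**Rigidity.** Erdős, Yau and Yin (2012) show that the eigenvalue counting function of $W$ differs from $n$ times the semicircle distribution function by $\prec1$, uniformly. By interlacing, the same holds for $H$. Hence $H$ has $\prec1$ eigenvalues outside $[-2,2]$. Integration by parts also gives
$$\operatorname{tr}\phi(H)-n\int\phi\,d\rho_{\rm sc}\prec\operatorname{TV}(\phi), \tag{30}$$
where the total variation is taken on $[-2\cosh\theta,2\cosh\theta]$.

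**The spectral measure at $v$.** Let $G(z)=v^\top(W-z)^{-1}v$, and let $m_{\rm sc}$ be the Stieltjes transform of the semicircle law. For $z=\pm2+is$ with $n^{-2/3}\le s\le2$, the isotropic law of Knowles and Yin (2013) gives
$$G(z)-m_{\rm sc}(z)\prec\sqrt{\frac{\operatorname{Im}m_{\rm sc}(z)}{ns}}+\frac1{ns}.$$
Here $\operatorname{Im}m_{\rm sc}\asymp\sqrt s$ and $|m_{\rm sc}|\le1$. For $s\ge n^{-2/3+\epsilon}$, the error is $o(\sqrt s)$. So $|1+\lambda G|\gtrsim\sqrt s$, using the modulus if $\lambda\le1/2$ and the imaginary part otherwise. It follows that
$$|v^\top(M-z)^{-1}v|=\Big|\frac{G}{1+\lambda G}\Big|\lesssim s^{-1/2}.$$
By Lemma 1, $\|M\|\le2+n^{-2/3+\epsilon}$ with probability $1-o(1)$. Using dyadic $s$, and since $\epsilon$ is arbitrary, the spectral measure $\nu$ of $H$ at $v$ satisfies, with probability $1-o(1)$,
$$\nu(\{|\mu|\ge2-s\})\le n^{o(1)}(\sqrt s+n^{-1/3}),\qquad 0\le s\le2. \tag{31}$$

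**The initialization.** Put $U_j^{\rm in}=U_j\mathbf 1_{[-2,2]}(H)$. Conditionally on $M$, Gaussian concentration gives, for all $j\le n$,
$$\max_i|\psi_i^\top x_1|\prec n^{-1/2},\qquad x_1^\top U_j^{\rm in}x_1-\frac{\operatorname{tr}U_j^{\rm in}}n\prec\frac{\|U_j^{\rm in}\|_{\rm F}}n,\qquad v^\top U_j^{\rm in}x_1\prec\frac{\|U_j^{\rm in}v\|_2}{\sqrt n}. \tag{32}$$
By a diagonal argument, rigidity, (31) and (32) hold with a single deterministic factor $n^{o(1)}$ on an event of probability $1-o(1)$. We work on that event.

**Part 1.** On the spectrum of $H$,
$$|e^{-\theta j}U_j(\mu)|\le\min\{j+1,(1-\mu^2/4)_+^{-1/2}\}.$$
On $[-2,2]$ the same bound holds without the exponential. So both $|K_j|$ and $|U_j^{\rm in}|$ are $O(\Omega)$. By (30), $\operatorname{tr}\Omega^2\prec n+T^2\lesssim n$. By (31), the region $|\mu|\ge2-n^{-2/3}$ contributes $\prec Tn^{-1/3}$ to $v^\top\Omega v$. Each remaining dyadic region contributes $\prec1$.

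**Part 2.** The polynomial $U_j$ has one extremum between consecutive zeros. By (5), the $k$th extremum from the nearer endpoint has size $O(j/k)$. Outside $[-2,2]$ the polynomial is monotone on each side. The functions defining $K_j$ and $U_j^{\rm in}$ therefore have total variation $O(T\log n)$.

Their semicircle integrals are $\mathbf 1\{j=0\}$. By (30), both traces equal $n\mathbf 1\{j=0\}$ up to an error $\prec T$. The product formula in (5) then gives the bound on $\operatorname{tr}K_jK_k$.

**Parts 3 and 4.** By the preceding trace bound and (32),
$$x_1^\top U_j^{\rm in}x_1-\mathbf 1\{j=0\}\prec n^{-1/2}.$$
Put $\xi_j=U_j^{\rm in}x_1$. The product formula gives $\xi_j^\top\xi_k-\mathbf 1\{j=k\}\prec Tn^{-1/2}$. Also $\|\Omega v\|_2^2\le Tv^\top\Omega v$, so (32) gives $v^\top\xi_j\prec Tn^{-2/3}$. This proves both parts when $\theta=0$.

Now let $\theta>0$ and put $\theta'=(1-1/D)\theta$. By (31), every unit vector in the spectral subspace outside $[-2,2]$ is tame. The contribution to $U_jx_1$ of the outside eigenvalues other than the top one has norm
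$$\prec n^{-1/2}U_j(2\cosh\theta')\lesssim n^{-1/6}e^{\theta'j}\le n^{-1/(6D)}R_j.$$
The coefficient of $\psi$ is
$$\psi^\top x_1\,\frac{\sinh((j+1)\theta)}{\sinh\theta}=e^{\theta(j+1-t_\star)}+O(n^{-1/6}R_j).$$
This proves part 4. Since $e^{-\theta t_\star}\asymp n^{-1/6}$, it also gives the tameness claims and $\|U_jx_1\|_2\asymp R_j$.

The outside eigenvalues contribute $\prec1/n$ to $\|x_1\|_2^2$. They contribute $\prec n^{-2/3}e^{2\theta j}=n^{-1/3}g_j^2R_j^2$ to $x_1^\top U_{2j+2}x_1$. As $n^{-1/6}\le g_j\le1$, the rest of part 3 follows. $\square$

### A.3 Proof of Lemma 4

Let $z=PY$. Proposition 1 gives $\|z\|_2\lessapprox1$, and $\|S_p(z,\dots,z)\|_2\lessapprox1$ for $p=3,5$. The case $p=3$ gives $\|z^3\|_2\lessapprox n^{-1}$, and hence $\langle z^4\rangle\lessapprox n^{-2}$. The case $p=5$ then gives $\|z^5\|_2\lessapprox n^{-2}$.

Thus $\|z\|_\infty\lessapprox n^{-2/5}$, and $n\|z\|_\infty^2\le n^{1/4}$ for small $\epsilon$. This proves the first claim and justifies the series in (11).

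By Proposition 1, the terms of the series with $2\le k\le100$ contribute $O_\circ(|\sigma|^2)$. The coefficients $\kappa_k$ are bounded, so the remaining terms have total $\circ$-norm at most a constant times
$$n^3\|z\|_2\sum_{k>100}(2k+2)\big(|\sigma|n^{1/4}\big)^k\lessapprox|\sigma|^2\,n^{7/2-99/20}\le|\sigma|^2.$$
Finally, the denominator in (11) is $1+O(|\sigma|\|z\|_2^2)$. $\square$

## B Proof of Corollary 1

The three limiting probabilities follow from Lemma 1. The second is positive because the Tracy–Widom law has support unbounded above.

On $\mathcal E_{\rm fix}\cup\mathcal E_{\rm cyc}$, the profile (7) gives $\theta(\tau-t_\star)=o_{\mathbb P}(1)$. Moreover,
$$\theta t_\star=\tfrac16\log n+O_{\mathbb P}(1),\qquad \theta^2=(1+o_{\mathbb P}(1))(\|M\|-2).$$
On $\mathcal E_0$, Theorem 1 gives $\tau\ge n^{1/2-\delta}-1$ outside an event of probability $o(1)$. Therefore, in distribution on $[0,\infty]$,
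$$\frac{\tau}{n^{1/3}\log n}\ \Longrightarrow\ \frac1{6\sqrt{\max(\Theta_+,\Theta_-,0)}}.$$
This is (10).

On $\mathcal E_{\rm cyc}$ we have $\psi=\pm\psi_n$. By (29), $|v^\top\psi_n|\le|v^\top\varphi_n|\prec n^{-1/2}$; when $\lambda=0$ the two vectors coincide. The last formula of (7) now gives the final claim. $\square$
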